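\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}

\title{Exact and Stable Sparse Recovery with Two Hidden Layers:\\ Optimal Lipschitz Constants and Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately, how robustly, and at what size ReLU networks with two hidden layers can recover $s$-sparse vectors in $\R^n$ from $m$ linear measurements. Bamberger, Heckel, and Krahmer showed that such networks achieve any positive relative error, with no bound on their size or Lipschitz constant. Under the same assumptions, we obtain exact recovery with a global Lipschitz constant arbitrarily close to the smallest one possible for any decoder. We then settle the size. For matrices in general position, fixed $s$, and $2s\le m=n^{o(1)}$, exact recovery takes $n^{s+o(1)}$ nonzero weights. Under a standard restricted isometry assumption, $n^{O(s)}$ weights give the full stable recovery guarantee of compressed sensing, uniformly in $s$, and for Gaussian matrices with $m\le n^{1-\epsilon}$ this exponent is optimal up to a constant factor. The lower bound extends to every depth and shows that exact recovery with polynomial width requires $\Omega(s)$ layers for these matrices. The Lipschitz bounds extend to general positive homogeneous inverse problems.
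\end{abstract}

\section{Introduction}

Many measurement processes, for instance in medical imaging, return fewer numbers than the signal has entries. Compressed sensing \cite{FR} shows that nothing need be lost if the signal is sparse. For suitable $A\in\R^{m\times n}$ with $m\ll n$, convex and greedy algorithms return every $s$-sparse $x$ exactly from $y=Ax$, and their error is proportional to the noise when $y$ is perturbed. These algorithms are now often replaced by neural networks, which raises the question of which networks can offer the same guarantee.

Bamberger, Heckel, and Krahmer \cite{BHK} studied this question for ReLU networks without biases, which share the scale invariance of the problem. They proved that one hidden layer fails already for $s=1$. They also proved that if $A$ has the $(2s,\delta)$-restricted isometry property, then for every $\delta'>0$ some network $f$ with two hidden layers satisfies
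\begin{equation}\label{eq:old}
\|f(Ax+e)-x\|_2\le\delta'\|x\|_2+\Big(1+2\frac{1+\delta}{1-\delta}\Big)\sigma_s(x)_1+\frac{3}{1-\delta}\|e\|_2
\end{equation}
for all $x$ and $e$. Here $\sigma_s(x)_1$ is the $\ell_1$ distance from $x$ to the $s$-sparse vectors.

The first term in \eqref{eq:old} has no counterpart in classical guarantees. Moreover, as discussed in \cite[Sections 4.4 and 6]{BHK}, the proof controls neither the Lipschitz constant of $f$ nor its width. In this work, we address all three points.

\subsection{Contributions of this work}

First, we remove the term $\delta'\|x\|_2$ from \eqref{eq:old} and make $f$ globally $L$-Lipschitz for any $L>1/(1-\delta)$. We also strengthen the general theorem behind \eqref{eq:old}, reducing its noise constant by a factor of three. The main tool is a piecewise linear, positive homogeneous version of Kirszbraun's theorem.

Second, we bound the size. Whenever $A$ is injective on $s$-sparse vectors, we construct an exact decoder with two hidden layers and $(2s)^{O(s)}mn^s$ nonzero weights. Under a restricted isometry property of order $O(s)$, we construct one with $n^{O(s)}$ weights and error at most $C\sigma_s(x)_1/\sqrt s+C\|e\|_2$.

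Third, we prove matching lower bounds. For $A$ in general position, every exact decoder with two hidden layers has at least $(n-m)(n/m)^{s-1}$ nonzero weights. We also give lower bounds for all larger depths and for approximate recovery.

The results are stated in Section~\ref{sec:main}. Section~\ref{sec:ua} treats the approximation of Lipschitz maps. Section~\ref{sec:inv} applies this to inverse problems, constructs the exact decoder, and proves the lower bounds. Section~\ref{sec:greedy} makes the exact decoder stable, and Section~\ref{sec:disc} lists what remains open.

\subsection{Related work}

\paragraph{Approximation and exact representation.}
Tang et al.~\cite{Tang} showed that unbiased networks with two hidden layers approximate all continuous positive homogeneous functions. Recently, Brunck, Hertrich, Rue\ss, Stade, and Yehudayoff \cite{BHRSY} proved that two hidden layers represent every continuous piecewise linear function exactly; they also report concurrent work by Tallavarjula and Rastegar. Zimmermann \cite{Zim} computes the maximum of $N$ numbers with two hidden layers and $2^{O(N\log N)}$ neurons. We use both results. The bare existence of an exact sparse decoder with two hidden layers follows quickly from \cite{BHRSY}, and we do not claim it as new. Our contributions are the optimal Lipschitz constant and the upper and lower bounds on the size, which to our knowledge have not appeared before.

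\paragraph{Sparse recovery with neural networks.}
Unrolled iterative algorithms give narrow networks whose error decays geometrically with the depth \cite{Chen}. Our stable network instead encodes all branches of orthogonal matching pursuit in two layers. It relies on the analysis of that algorithm by Cohen, Dahmen, and DeVore \cite{CDD}, which builds on work of T.~Zhang.

\paragraph{Lower bounds.}
We remove layers by restricting the input to a region on which they are affine. This principle was used for the maximum function by Safran, Reichman, and Valiant \cite{SRV} and by Safran \cite{Saf}. We combine it with the observation from \cite{BHK} that the odd part of an unbiased network with one hidden layer is linear. Exponential depth separations for specially constructed functions appear in \cite{KM,Saf2}.

\paragraph{Robustness.}
Gottschling et al.~\cite{Gott} show that large Lipschitz constants are unavoidable when the recovered signals have differences close to the kernel of $A$. Our results show that for exact sparse recovery this is the only obstruction, even with two hidden layers. Eckstein \cite{Eck} approximates scalar functions on bounded domains by networks with biases while preserving the Lipschitz constant. Brehm \cite{Brehm} proved a piecewise affine Kirszbraun theorem for finite sets. We need exact extension from unions of cones, with homogeneous pieces.

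\subsection{Notation}

Let $\phi(t)=\max\{t,0\}$. A \emph{network} with $d$ hidden layers is a map
\[
f(y)=W_{d+1}\phi(W_d\cdots\phi(W_1y+b_1)\cdots+b_d)+b_{d+1}.
\]
It is \emph{unbiased} if all $b_l$ vanish. The \emph{width} of layer $l$ is the number of rows of $W_l$. The \emph{size} is the total number of nonzero entries of $W_1,\dots,W_{d+1}$.

We write $\Sigma_s$ for the set of $s$-sparse vectors in $\R^n$, $e_j$ for the standard basis vectors, and $a_j=Ae_j$. The matrix $A$ has the $(s,\delta)$-\emph{RIP} if $(1-\delta)\|x\|_2\le\|Ax\|_2\le(1+\delta)\|x\|_2$ on $\Sigma_s$. The usual condition with squared norms implies this one. We say that $A\in\R^{m\times n}$ is \emph{in general position} if any $m$ of its columns are linearly independent.

A nonempty set is \emph{positive homogeneous} if it is closed under multiplication by all $\lambda\ge0$. A map on such a set is positive homogeneous if it commutes with these multiplications. A map $h:X\to\R^n$ is \emph{piecewise linear} if $X$ is a finite union of closed convex polyhedral cones, on each of which $h$ agrees with a linear map. Such maps are continuous and positive homogeneous. Lipschitz constants, balls, and $\dist$ refer to the Euclidean norm.

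\section{Main Results}\label{sec:main}

We begin with sparse vectors, continue with general constraint sets, and end with the approximation theorem behind the Lipschitz bounds.

\subsection{Networks reconstructing sparse signals}

Our first result extends the obstruction for one hidden layer to every depth. It allows biases and arbitrary real weights, and it only involves signals in the unit ball.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $A\in\R^{m\times n}$, $m<n$, be in general position. Let $f$ be a network with $d$ hidden layers, and set
\[
\mathrm{err}(f)=\sup\{\|f(Ax)-x\|_2:\ x\in\Sigma_s,\ \|x\|_2\le1\}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $d=2$ and $\mathrm{err}(f)=0$, then $f$ has size at least $(n-m)(n/m)^{s-1}$.
\item If $d\ge2$ and $\mathrm{err}(f)=0$, then one of the first $d-1$ hidden layers has width at least $(n/m)^{\lfloor(s-1)/(d-1)\rfloor}$.
\item If all hidden layers have width at most $k<(n/m)^{\lfloor(s-1)/d\rfloor}$, then
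\[
\mathrm{err}(f)\ge\sqrt{1-\frac mn}\,\Big(\frac{\gamma}{sk}\Big)^d,
\]
where $\gamma>0$ depends only on $A$.
\end{enumerate}
\end{theorem}

Without a size restriction, two hidden layers are as robust as any exact decoder, up to an arbitrarily small loss. The following special case of Theorem~\ref{thm:general} has the same hypothesis as \eqref{eq:old} and, for $L$ close to $1/(1-\delta)$, improves each of its three terms.

\begin{corollary}\label{cor:rip}
Let $A$ have the $(2s,\delta)$-RIP with $\delta\in(0,1)$, and let $L>1/(1-\delta)$. There is an $L$-Lipschitz unbiased network $f$ with two hidden layers such that for all $x\in\R^n$ and $e\in\R^m$,
\[
\|f(Ax+e)-x\|_2\le\big(1+L(1+\delta)\big)\sigma_s(x)_1+L\|e\|_2 .
\]
\end{corollary}

The next two theorems provide networks of nearly the size required by Theorem~\ref{thm:lower}(a).

\begin{theorem}[Size of exact recovery]\label{thm:exact}
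Let $A\in\R^{m\times n}$ be injective on $\Sigma_s$. There is an unbiased network $f$ with two hidden layers and size at most $(2s)^{Cs}\,m\,n^s$ such that $f(Ax)=x$ for all $x\in\Sigma_s$. Here $C$ is an absolute constant.
\end{theorem}

\begin{theorem}[Size of stable recovery]\label{thm:stable}
There are absolute constants $c\in\mathbb N$ and $\delta_0,C>0$ with the following property. If $cs\le m\le n$ and $A\in\R^{m\times n}$ has the $(cs,\delta_0)$-RIP, then there is an unbiased network $f$ with two hidden layers and size at most $n^{Cs}$ such that for all $x\in\R^n$ and $e\in\R^m$,
\begin{equation}\label{eq:new}
\|f(Ax+e)-x\|_2\le\frac{C}{\sqrt s}\,\sigma_s(x)_1+C\|e\|_2 .
\end{equation}
\end{theorem}

Fix $s$, and let $A$ be in general position with $m\ge2s$. By Theorems~\ref{thm:lower} and~\ref{thm:exact}, the minimal size of an exact decoder with two hidden layers is $\Theta(n^s)$ if $m$ is fixed, and $n^{s+o(1)}$ if $m=n^{o(1)}$.

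Now let $s$ grow, and let $A$ have independent $N(0,1/m)$ entries with $C's\log(en/s)\le m\le n^{1-\epsilon}$, for a large absolute constant $C'$ and fixed $\epsilon>0$. Then $A$ is almost surely in general position, and it has the required RIP with high probability \cite[Chapter 9]{FR}. The minimal size for \eqref{eq:new} with two hidden layers is therefore $n^{\Theta(s)}$. By Theorem~\ref{thm:lower}(b), an exact decoder of width $n^{O(1)}$ needs $\Omega(s)$ layers.

\subsection{Networks reconstructing signals in general constraint sets}

The next theorem has the hypotheses of \cite[Theorem 2.4]{BHK}. That result gives the estimate in (a) with the constants $1+2\rho/\tau$ and $3/\tau$ and without a Lipschitz bound.

\begin{theorem}\label{thm:general}
Let $U\subset\R^n$ and $g:\R^n\to\R^m$ be positive homogeneous, and let $\|\cdot\|_{II}\ge\|\cdot\|_2$ be a norm with distance function $d_{II}$. Suppose that $\tau,\rho>0$ satisfy
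\begin{align*}
\|g(x)-g(x')\|_2&\ge\tau\|x-x'\|_2&&(x,x'\in U),\\
\|g(x)-g(x')\|_2&\le\rho\|x-x'\|_{II}&&(x,x'\in\R^n).
\end{align*}
\begin{enumerate}[label=(\alph*)]
\item For every $\delta>0$ there is a $(1/\tau)$-Lipschitz unbiased network $f$ with two hidden layers such that for all $x$ and $e$,
\[
\|f(g(x)+e)-x\|_2\le\delta\|x\|_2+\Big(1+\frac\rho\tau\Big)d_{II}(x,U)+\frac1\tau\|e\|_2 .
\]
\item If $g|_U$ is piecewise linear, then for every $L>1/\tau$ there is an $L$-Lipschitz unbiased network $f$ with two hidden layers such that for all $x$ and $e$,
\[
\|f(g(x)+e)-x\|_2\le(1+L\rho)\,d_{II}(x,U)+L\|e\|_2 .
\]
\end{enumerate}
\end{theorem}

Part (b) covers linear measurements of any finite union of subspaces on which they are injective. When $\tau$ is chosen maximal, the threshold $1/\tau$ is optimal among all maps $f$. Indeed, the choices $e=0$ and $e=g(x')-g(x)$ in (b) give $\|x'-x\|_2\le L\|g(x')-g(x)\|_2$ for all $x,x'\in U$.

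\subsection{Universal approximation with a prescribed Lipschitz constant}

\begin{theorem}\label{thm:ua}
Let $X\subset\R^m$ and $h:X\to\R^n$ be positive homogeneous, let $h$ be $L$-Lipschitz with $L>0$, and let $\epsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item Some $L$-Lipschitz unbiased network $f$ with two hidden layers satisfies $\|f(y)-h(y)\|_2\le\epsilon\|y\|_2$ on $X$.
\item If $h$ is piecewise linear, then some $(L+\epsilon)$-Lipschitz unbiased network with two hidden layers equals $h$ on $X$.
\end{enumerate}
\end{theorem}

\section{Universal Approximation}\label{sec:ua}

In this section we prove Theorem~\ref{thm:ua}. We use the following representation results.

\begin{theorem}[{\cite[Theorem 1]{BHRSY} and \cite{Zim}}]\label{thm:two}
Every piecewise linear map $\R^m\to\R^n$ is an unbiased network with two hidden layers. For the maximum of $N\ge3$ numbers, the widths can be taken to be $O(N^2)$ and $2^{O(N\log N)}$.
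\end{theorem}

The cited statements allow biases. For positive homogeneous $f$ these can be set to zero, since $f(y)=\lim_{\lambda\to\infty}f(\lambda y)/\lambda$.

It remains to construct a piecewise linear extension. For a subspace $V\subset\R^m$, call a positive homogeneous map $h:X\to\R^n$ \emph{$V$-conical} if $X+V=X$ and $h(y+v)=h(y)+h(v)$ for all $y\in X$ and $v\in V$. Then $V\subset X$, and $h$ is linear on $V$. A standard fixed point argument avoids the factor $2$ lost in \cite[Lemma 4.2]{BHK}.

\begin{lemma}\label{lem:kirsz}
A $V$-conical $L$-Lipschitz map $h$ has a $V$-conical $L$-Lipschitz extension to $\R^m$.
\end{lemma}

\begin{proof}
The set of $L$-Lipschitz extensions of $h$ is nonempty by Kirszbraun's theorem. It is convex, and compact under pointwise convergence. The commuting continuous affine maps $F\mapsto F(\cdot+v)-h(v)$, $v\in V$, preserve it. By the Markov--Kakutani theorem, their common fixed points form a nonempty compact convex set. This set is preserved by the commuting maps $F\mapsto F(\lambda\,\cdot)/\lambda$, $\lambda>0$. A second application of the theorem gives the extension.
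\end{proof}

\begin{lemma}\label{lem:pl}
Let $h:X\to\R^n$ be piecewise linear, $V$-conical, and $L$-Lipschitz. For every $\epsilon>0$, it has a piecewise linear, $V$-conical, $(L+\epsilon)$-Lipschitz extension to $\R^m$.
\end{lemma}

\begin{proof}
We use induction on the codimension of $V$. If $X=V$, and in particular if $V=\R^m$, compose $h$ with the orthogonal projection onto $V$.

Otherwise, let $F$ be the extension from Lemma~\ref{lem:kirsz}. Write $y^\perp$ for the component of $y$ in $V^\perp$, $\Sph$ for the unit sphere of $V^\perp$, and $\Delta(y)=\dist(y,X)$. A \emph{cutoff} is a smooth function $\R^m\setminus V\to[0,1]$ that depends only on $y^\perp/\|y^\perp\|_2$. We first build a piecewise smooth map $H$ on $\R^m\setminus V$ with
\begin{equation}\label{eq:equiv}
H(\lambda y+v)=\lambda H(y)+h(v)\qquad(\lambda>0,\ v\in V).
\end{equation}
The derivative of such a map is the same at $y$ and at $\lambda y+v$, so we only need to estimate it on $\Sph$. We may assume $\epsilon\le1$, and it suffices to reach the constant $L+O(\epsilon)$ with an implied factor depending only on $L$.

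\textbf{Step 1: Extension near $X$.}
Write $X$ as a finite union of polyhedral cones $\cC$ on which $h$ is linear. We may replace each $\cC$ by $\cC+V$, on which $h$ is still additive and hence linear. For $p\in X\cap\Sph$, define
\[
X_p=\bigcup_{\cC\ni p}(\cC+\R p),\qquad h_p(y)=h(y+tp)-th(p)\quad(y\in X_p,\ t\text{ large}).
\]
On $\cC+\R p$, the map $h_p$ is given by the same linear map as $h$ on $\cC$. Thus $h_p$ is piecewise linear, $(V+\R p)$-conical, and $L$-Lipschitz. By induction it has a piecewise linear, $(V+\R p)$-conical, $(L+\epsilon)$-Lipschitz extension $F_p$.

Some ball $B(p,2r_p)$ meets only cones that contain $p$, so $F_p=h=F$ on $X\cap B(p,2r_p)$. Comparing with a nearest point of $X$ gives
\[
\|F_p-F\|_2\le(2L+1)\Delta\quad\text{on }B(p,r_p).
\]
Choose finitely many cutoffs $\chi_p$, supported on $\Sph$ in $B(p,r_p)$, whose sum is $1$ near $X\cap\Sph$. Put $G=\sum_p\chi_pF_p$. Near $X\cap\Sph$ we have $\sum_p\nabla\chi_p=0$, and hence
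\[
DG=\sum_p\chi_p\,DF_p+\sum_p(F_p-F)(\nabla\chi_p)^T
\]
wherever all $F_p$ are differentiable. So there is $a>0$ such that on $\Sph\cap\{\Delta<a\}$ the cutoffs sum to $1$ and
\[
\|G-F\|_2\le(2L+1)\Delta,\qquad\|DG\|\le L+2\epsilon .
\]

\textbf{Step 2: Gluing.}
On $\Sph$, the function $\min\{1,\phi(\frac\epsilon2\log\frac a{2\Delta})\}$ equals $1$ near $X$, vanishes where $\Delta\ge a/2$, and has slope at most $\epsilon/(2\Delta)$. Mollifying it at a sufficiently small scale gives a cutoff $\theta$ that, on $\Sph$, equals $1$ near $X$, is supported in $\{\Delta<a\}$, and satisfies $\Delta\|\nabla\theta\|_2\le\epsilon$.

Let $\varrho$ be a smooth probability density supported in the unit ball, and set
\[
F^\eta(y)=\int F(y+\eta\|y^\perp\|_2z)\varrho(z)\,dz,\qquad H=\theta G+(1-\theta)F^\eta .
\]
The map $F^\eta$ is $V$-conical, smooth off $V$, and $(1+\eta)L$-Lipschitz, and it is within $\eta L$ of $F$ on $\Sph$. Therefore $H$ satisfies \eqref{eq:equiv} and equals $h$ on $X\setminus V$. Wherever all $F_p$ are differentiable,
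\[
\|DH\|\le\max\{L+2\epsilon,(1+\eta)L\}+(2L+1)\epsilon+\eta L\max_\Sph\|\nabla\theta\|_2 .
\]
This is $L+O(\epsilon)$ for small $\eta$.

\textbf{Step 3: Interpolation.}
Let $\Gamma$ be the boundary of a cube centered at $0$ in $V^\perp$. Triangulate $\Gamma$ so that every $\cC\cap\Gamma$ is a subcomplex and each of the finitely many $F_p$ is affine on every simplex. For a maximal simplex $\sigma$, replace each $F_p$ in the definition of $H$ by its linear piece on $\R_{\ge0}\sigma+V$. This gives a smooth map $H_\sigma$ that satisfies \eqref{eq:equiv} and equals $H$ on $\sigma$. By continuity, $\|DH_\sigma\|\le L+O(\epsilon)$ on all of $\sigma$.

The triangulation has arbitrarily fine subdivisions whose simplices have uniformly bounded aspect ratio \cite[\S9]{Mun}. For such a subdivision, let $\tilde F$ be the map that equals $h$ on $V$, equals $H$ at the vertices, and is linear on $\R_{\ge0}\sigma'+V$ for every small simplex $\sigma'$. It is piecewise linear and $V$-conical, and it extends $h$.

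Let $M$ be its linear piece over a maximal simplex $\sigma'\subset\sigma$, and let $w$ be a vertex of $\sigma'$. Differentiating \eqref{eq:equiv} shows that $M$ and $DH_\sigma(w)$ agree on $V$ and on $w$. By Taylor's theorem and the bounded aspect ratio, their difference on the directions parallel to $\sigma$ tends to zero uniformly with the mesh. These directions, $V$, and $w$ span $\R^m$, and the angle between $w$ and the facet of $\Gamma$ containing $\sigma$ is bounded below. Hence $\|M\|\le L+O(\epsilon)$ for all pieces once the mesh is small. This bounds the Lipschitz constant of $\tilde F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ua}]
Part (b) follows from Lemma~\ref{lem:pl} with $V=\{0\}$ and Theorem~\ref{thm:two}.

For (a), we may assume $X=\R^m$ by Lemma~\ref{lem:kirsz}. Take a finite $\eta$-net of the unit sphere, with $\eta\le1$. The restriction of $h$ to the rays through the net is piecewise linear, so by (b) it extends to a $(1+\eta)L$-Lipschitz network $f_1$. Then $f=f_1/(1+\eta)$ is $L$-Lipschitz, and for unit vectors $y$,
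\[
\|f(y)-h(y)\|_2\le\eta L+(2+\eta)\eta L\le4\eta L .
\]
Choose $\eta\le\epsilon/(4L)$.
\end{proof}

\section{Inverse Problems}\label{sec:inv}

\subsection{Proof of the general recovery result}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The inverse $h:g(U)\to U$ of $g|_U$ is positive homogeneous and $(1/\tau)$-Lipschitz. If $F$ is any $L$-Lipschitz extension of $h$ and $x'\in U$, then
\[
\|F(g(x))-x\|_2\le L\|g(x)-g(x')\|_2+\|x'-x\|_2\le(1+L\rho)\|x-x'\|_{II}.
\]
Hence
\begin{equation}\label{eq:lipdec}
\|F(g(x)+e)-x\|_2\le(1+L\rho)\,d_{II}(x,U)+L\|e\|_2 .
\end{equation}
A linear map that is injective on a convex cone $\cC$ is injective on its span $\cC-\cC$. In case (b), $h$ is therefore piecewise linear, and Theorem~\ref{thm:ua}(b) lets us take a network for $F$.

For (a), take $F$ from Lemma~\ref{lem:kirsz} with $L=1/\tau$, and let $f$ approximate $F$ as in Theorem~\ref{thm:ua}(a). Then
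\[
\|f(g(x)+e)-x\|_2\le\frac1\tau\|e\|_2+\epsilon\|g(x)\|_2+\|F(g(x))-x\|_2 .
\]
Since $\|g(x)\|_2\le\rho\|x\|_{II}$, the middle term is at most $\delta\|x\|_2$ for small $\epsilon$. The last term is bounded by \eqref{eq:lipdec}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Apply part (b) with $U=\Sigma_s$, $g=A$, $\|\cdot\|_{II}=\|\cdot\|_1$, $\tau=1-\delta$, and $\rho=1+\delta$.
\end{proof}

\subsection{An exact decoder of optimal size}\label{sec:exact}

We first reduce the number of measurements to $4s$ by a standard net argument.

\begin{lemma}\label{lem:proj}
For every $A\in\R^{m\times n}$ there is $G\in\R^{4s\times m}$ with $\|G\|\le1$ and $\|Gv\|_2\ge\|v\|_2/(192smn)$ for all $v\in A\Sigma_{2s}$.
\end{lemma}

\begin{proof}
Let $G_0$ have independent standard Gaussian entries, and put $R=\sqrt{8sm}$ and $\epsilon=1/(24nR^2)$. By Markov's inequality for the squared Frobenius norm, $\|G_0\|\le R$ with probability at least $1/2$. The unit vectors in $A\Sigma_{2s}$ have an $\epsilon$-net of at most $(3n/\epsilon)^{2s}$ unit vectors. Each of them satisfies $\|G_0v\|_2\le2R\epsilon$ with probability at most $(2R\epsilon)^{4s}$. These probabilities sum to at most $(12nR^2\epsilon)^{2s}\le1/4$. So some $G_0$ has norm at most $R$ and satisfies $\|G_0v\|_2\ge R\epsilon$ for all unit $v\in A\Sigma_{2s}$. Take $G=G_0/R$.
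\end{proof}

Now suppose that $B\in\R^{4s\times n}$ and $\tau\in(0,1]$ satisfy
\begin{equation}\label{eq:B}
\tau\|x\|_2\le\|Bx\|_2\le\|x\|_2\qquad(x\in\Sigma_{2s}).
\end{equation}
For $S\subset\{1,\dots,n\}$ with $1\le|S|\le s$, let $x^S(z)$ minimize $\|z-Bx\|_2$ among vectors supported in $S$. It is linear in $z$. Set
\[
r_S(z)=2\sqrt s\,\|z-Bx^S(z)\|_\infty,\qquad K=14\sqrt s/\tau .
\]
Then $r_S$ lies between $\|z-Bx^S\|_2$ and $2\sqrt s\,\|z-Bx^S\|_2$.

Each coordinate of a sparse vector is a maximum of penalized least squares estimates over all supports. We let the penalty grow geometrically with $|S|$, so that inclusion--exclusion for this maximum only involves nested supports. Shortening inclusion--exclusion by an Euler characteristic argument is a known device \cite{NW}.

\begin{lemma}\label{lem:chain}
For $x\in\Sigma_s$, $z=Bx$, and every $i$,
\begin{equation}\label{eq:chain}
x_i=\sum_{\varsigma=\pm1}\ \sum_{\substack{i\in S_1\subsetneq\dots\subsetneq S_l\\ l\ge1,\ |S_l|\le s}}\varsigma(-1)^{l-1}\,\phi\Big(\min_{j\le l}\big(\varsigma x_i^{S_j}(z)-K^{|S_j|}r_{S_j}(z)\big)\Big).
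\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $\varsigma$. For $S\ni i$ with $|S|\le s$, put $u_S=\varsigma x_i^S-K^{|S|}r_S$. By \eqref{eq:B}, $\|x^S-x\|_2\le r_S/\tau$, so $u_S\le\varsigma x_i$. If $x_i\ne0$, equality holds when $S$ is the support of $x$. Thus
\begin{equation}\label{eq:max}
\phi\big(\max_Su_S\big)=\phi(\varsigma x_i).
\end{equation}

We claim that $u_{S\cap T}\ge\min\{u_S,u_T\}$. This is clear for nested sets. Otherwise let $I=S\cap T$ and assume $r_T\le r_S$. Note that $1\le|I|<|S|$. By \eqref{eq:B}, $\|x^S-x^T\|_2\le2r_S/\tau$, and this also bounds the norm of the part of $x^S$ outside $T$. Deleting that part leaves a vector supported in $I$, so
\[
r_I\le2\sqrt s\,(r_S+2r_S/\tau)\le6\sqrt s\,r_S/\tau .
\]
Using $\|x^I-x^S\|_2\le(r_I+r_S)/\tau$ and $K^{|I|}\ge1/\tau$, we obtain
\[
u_I\ge\varsigma x_i^S-K^{|I|}(r_S+2r_I)\ge\varsigma x_i^S-K^{|I|+1}r_S\ge u_S .
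\]
This proves the claim.

For $t>0$, the family $\{S:u_S>t\}$ is therefore closed under intersection. If it is nonempty, it has a least element. Adding or removing that element pairs off all nonempty chains in the family, except the chain consisting of that element alone. Hence
\[
\sum_{S_1\subsetneq\dots\subsetneq S_l}(-1)^{l-1}\mathbf 1\big[\min_ju_{S_j}>t\big]=\mathbf 1\big[\max_Su_S>t\big].
\]
Integrate over $t>0$, and use \eqref{eq:max} and $x_i=\phi(x_i)-\phi(-x_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $G$ from Lemma~\ref{lem:proj}. Then $B=\lambda GA$ satisfies \eqref{eq:B} for some $\lambda,\tau>0$.

A set of size $j$ is the top of at most $j^j$ chains, since a chain is determined by the position at which each element first appears. Summed over $i$, formula \eqref{eq:chain} thus has at most
\[
2\sum_{j=1}^sj\binom njj^j\le4s(en)^s
\]
terms. Up to sign, each is $\phi(-\psi)=\max\{\psi,0\}-\psi$, where $\psi$ is a maximum of at most $8s^2$ linear forms in $z$. These forms have norm at most $1/\tau+2\sqrt sK^s\le K^{s+1}$. Substituting $z=\lambda Gy$, we obtain an exact decoder
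\begin{equation}\label{eq:f0}
f_0(y)=\sum_{\alpha=1}^{N_0}\psi_\alpha(y)\,w_\alpha,\qquad\psi_\alpha=\max_{1\le l\le N}\ell_{\alpha l},
\end{equation}
with $N_0\le8s(en)^s$, $N=8s^2+1$, and $w_\alpha\in\{\pm e_1,\dots,\pm e_n\}$. All the linear forms $\ell_{\alpha l}$ lie in a space of dimension at most $4s$.

We shorten the maxima as in \cite{WS,HBDS}. By Radon's theorem, any family of at least $4s+2$ of these forms splits into two parts, indexed by $I$ and $J$, whose convex hulls meet. Then $\min_{J}\ell_j\le\max_{I}\ell_j$ pointwise. Adding or removing a minimizer over $J$ shows that
\[
\sum_{J'\subset J}(-1)^{|J'|}\max_{j\in I\cup J'}\ell_j=0 .
\]
This expresses the maximum of the family through maxima of proper subfamilies. By iteration, $\psi_\alpha$ is a linear combination of the at most $N^{4s+1}$ maxima of $4s+1$ of its forms, with repetitions allowed. By Theorem~\ref{thm:two}, each of these is an unbiased network on $\R^m$ with two hidden layers and size $(2s)^{O(s)}m$. Running them in parallel gives size $(2s)^{O(s)}mn^s$.
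\end{proof}

\begin{remark}\label{rem:norm}
If $2s,m\le n$ and $A$ has the $(2s,1/2)$-RIP, we can take $\lambda=1/2$ and $\tau=1/(768smn)$. The forms in \eqref{eq:f0} then have norm $n^{O(s)}$.
\end{remark}

\subsection{Lower bounds}

Throughout this subsection, $A$ is in general position and $m<n$. In particular $A$ is surjective, and a nonzero vector in its row space has fewer than $m$ zero entries. We first show that $t$ nonzero entries of the signal suffice to make one narrow layer affine.

\begin{lemma}\label{lem:affine}
There is $\gamma=\gamma(A)>0$ with the following property. Let $1\le t\le s$, and suppose that the first $l$ hidden layers of $f$ have width at most $k<(n/m)^t$. Then the unit ball of $\R^n$ contains a closed ball with center in $\Sigma_{lt}$ and radius $(\gamma/(sk))^l$ on which the first $l$ layers of $f\circ A$ are affine.
\end{lemma}

\begin{proof}
By compactness there is $\gamma\in(0,1/4]$ such that every $u$ in the row space of $A$ satisfies $|u_j|\ge4\gamma\|u\|_2$ for all but at most $m$ indices $j$. Call these indices \emph{large} for $u$.

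We use induction on $l$, starting from the unit ball. Suppose that the first $l-1$ layers are affine on the ball with center $x$ and radius $r$. On this ball, the inputs to the neurons of layer $l$ are affine, and their gradients lie in the row space of $A$. Draw $t$ indices independently and uniformly, and let $J$ be the resulting set. Since $k(m/n)^t<1$, some outcome $J$ contains a large index for every nonzero gradient.

Choose $x'$ uniformly in $x+[-r/(2s),r/(2s)]^J$, and let $r'=\gamma r/(sk)$. Consider a neuron whose input has gradient $u\ne0$, and condition on all coordinates of $x'$ except one that is large for $u$. The input at $x'$ has absolute value at most $r'\|u\|_2$ with probability at most
\[
\frac{2r'/(4\gamma)}{r/s}=\frac1{2k}.
\]
So for some $x'$, no input changes sign on the ball with center $x'$ and radius $r'$, and layer $l$ is affine there. This ball lies in the previous one, since $\|x'-x\|_2\le r/2$ and $r'\le r/4$.
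\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $J$ be the set of $s-1$ independent uniform indices. Call a neuron in the first layer \emph{blind} if its weight vector is nonzero and orthogonal to $a_j$ for all $j\in J$. Each neuron is blind with probability at most $(m/n)^{s-1}$. If $W_2$ has $Z$ nonzero entries, we can therefore fix $J$ so that at most $Z(m/n)^{s-1}$ neurons of the second layer are connected to a blind neuron. Let $Y\subset\R^n$ be the span of the corresponding columns of $W_3$.

Every neuron in the first layer that is not blind either is constant or has an input that is nonconstant on the span of $\{a_j:j\in J\}$. For a generic $x$ supported in $J$ with $\|x\|_2<1$, all these neurons are thus affine near $y=Ax$. A neuron in the second layer that is not connected to a blind one then has a value of the form $\phi(b+\langle u,v\rangle)$ at $y+v$, for small $v$. Whatever the sign of $b$, including $b=0$, the difference
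\[
\phi(b+\langle u,v\rangle)-\phi(b-\langle u,v\rangle)
\]
is linear in $v$ near $0$. So there is $M\in\R^{n\times m}$ with
\begin{equation}\label{eq:odd}
f(y+v)-f(y-v)\in2Mv+Y\qquad\text{for small }v.
\end{equation}
For every $j$ and small $\lambda>0$, the vectors $x\pm\lambda e_j$ are $s$-sparse and lie in the unit ball. Taking $v=\lambda a_j$ gives $e_j\in Ma_j+Y$. Hence $n\le m+\dim Y\le m+Z(m/n)^{s-1}$.

(b) Let $t=\lfloor(s-1)/(d-1)\rfloor$; we may assume $t\ge1$. If the claim fails, Lemma~\ref{lem:affine} with $l=d-1$ gives $x\in\Sigma_{s-1}$ in the open unit ball such that the first $d-1$ layers are affine near $y=Ax$. Then \eqref{eq:odd} holds with $Y=\{0\}$. As in (a), this gives the contradiction $n\le m$.

(c) Apply Lemma~\ref{lem:affine} with $l=d$ and $t=\lfloor(s-1)/d\rfloor$. We obtain $x\in\Sigma_{s-1}$ and a matrix $M$ with $f(A(x+u))=f(Ax)+MAu$ for $\|u\|_2\le r=(\gamma/(sk))^d$. The matrix $\mathrm{Id}-MA$ is the identity on $\ker A$, so its squared Frobenius norm is at least $n-m$. Some column $j$ of it therefore has norm at least $\sqrt{1-m/n}$. The error vectors at $x\pm re_j$ differ by $2r$ times this column, so one of them has norm at least $r\sqrt{1-m/n}$.
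\end{proof}

\begin{remark}
General position cannot be dropped. Following Kautz and Singleton \cite{KS}, let $q\ge2s+1$ be prime, and let $A$ be the incidence matrix between the points of $\{0,\dots,2s\}\times\mathbb F_q$ and the $n=q^2$ nonvertical lines. Two columns share at most one nonzero row. For $x\in\Sigma_s$, the entry $x_i$ is thus the median of the $2s+1$ measurements on line $i$. By Theorem~\ref{thm:two}, this gives an exact decoder with two hidden layers and size $O_s(n)$, although $m=(2s+1)\sqrt n$.
\end{remark}

\section{Networks from Greedy Approaches}\label{sec:greedy}

The decoder $f_0$ in \eqref{eq:f0} is exact, but our bound on its noise amplification is only $n^{O(s)}$. To prove Theorem~\ref{thm:stable}, we would like to apply it to a projection $Py$ found by a greedy algorithm. Composing the two maps would add layers. Instead, we add to $f_0$ a second network that approximates $f_0(Py)-f_0(y)$, with an error proportional to the distance from $y$ to $A\Sigma_s$. This correction vanishes on $A\Sigma_s$, so exactness is preserved.

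We use the following guarantee for weak orthogonal matching pursuit, stated with weakness parameter $1/2$.

\begin{theorem}[{\cite[Theorem 1.1]{CDD}}]\label{thm:omp}
There are absolute constants $c_1\in\mathbb N$, $c_2\ge1$, and $\delta_1\in(0,1/2]$ with the following property. Let $A$ have unit columns that span $\R^m$, and let it have the $((c_1+1)s,\delta_1)$-RIP. Given $y\in\R^m$ and indices $j_0,j_1,\dots$, let $v_t$ be the component of $y$ orthogonal to $a_{j_0},\dots,a_{j_{t-1}}$. If
\[
|\langle a_{j_t},v_t\rangle|\ge\tfrac12\max_j|\langle a_j,v_t\rangle|\qquad(0\le t<c_1s),
\]
then $\|v_{c_1s}\|_2\le c_2\dist(y,A\Sigma_s)$.
\end{theorem}

Each branch of the algorithm will be implemented by gates of the following kind.

\begin{lemma}\label{lem:gate}
Let $\ell,\lambda_1,\dots,\lambda_H$ be linear forms on $\R^m$. Put $\cC=\{y:\lambda_j(y)\le0\text{ for all }j\}$ and $\pen_\cC=\sum_j\phi(\lambda_j)$. For $\nu>0$, the gate
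\[
\Theta=\phi(\ell-\nu\pen_\cC)-\phi(-\ell-\nu\pen_\cC)
\]
is an unbiased network with two hidden layers and size $O((H+1)m)$, and it equals $\ell$ on $\cC$. If $\omega:\R^m\to\R$ is Lipschitz, $|\ell|\le\omega$ on $\cC$, and $\beta\ge0$, then for all sufficiently large $\nu$,
\[
|\Theta|\le\phi(\omega-\beta\pen_\cC)\quad\text{on }\R^m .
\]
\end{lemma}

\begin{proof}
The first assertions follow from the definition and $\ell=\phi(\ell)-\phi(-\ell)$. The function $|\ell|-\omega$ is Lipschitz and nonpositive on $\cC$, so it is at most a constant times $\dist(\cdot,\cC)$. By Hoffman's bound \cite{Hof}, this distance is at most a constant times $\pen_\cC$. Now use $|\Theta|=\phi(|\ell|-\nu\pen_\cC)$.
\end{proof}

A sum of gates can be wrong near the boundary between two branches. We therefore average over many perturbed decision rules, chosen so that each input is near a boundary for only a few of them. Shifted copies are used for a related purpose in \cite{LSYZ}. Here the shifts must scale with the current residual.

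\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\textbf{Step 1: Reductions.}
Let $\bar s=c_1s$. Assuming $2\bar s\le n$ and the $(2\bar s,\delta_0)$-RIP, we will construct a network of size $n^{O(s)}$ with
\begin{equation}\label{eq:goal}
\|f(y)-x\|_2\le C\|y-Ax\|_2\qquad(y\in\R^m,\ x\in\Sigma_s).
\end{equation}
Applied with $2s$ in place of $s$, this proves the theorem with $c=4c_1$. Indeed, split any $x\in\R^n$ into blocks $x^{(0)},x^{(1)},\dots$ of $s$ entries in order of decreasing magnitude. Then $\|x^{(j)}\|_2\le\|x^{(j-1)}\|_1/\sqrt s$ for $j\ge1$. So $x'=x^{(0)}+x^{(1)}\in\Sigma_{2s}$ satisfies $\|x-x'\|_2\le\sigma_s(x)_1/\sqrt s$ and $\|A(x-x')\|_2\le2\sigma_s(x)_1/\sqrt s$, and \eqref{eq:goal} for $x'$ gives \eqref{eq:new}.

We may assume that the columns of $A$ span $\R^m$, by absorbing the orthogonal projection onto their span into the first layer. This multiplies the size by at most $m$. We may also assume that they have unit norm, by rescaling the outputs. For small $\delta_0$, the normalized matrix has the $(2\bar s,\delta_1)$-RIP.

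Let $f_0$ be the decoder \eqref{eq:f0} for sparsity $\bar s$, and let $\Lambda\ge1$ bound the norms of its forms. By Theorem~\ref{thm:exact} and Remark~\ref{rem:norm}, the size of $f_0$ and the numbers $N_0$, $N$, $\Lambda$ are all $n^{O(s)}$. Write $\Delta(y)=\dist(y,A\Sigma_s)$.

\textbf{Step 2: The network.}
Put $a_{n+j}=-a_j$ for $j\le n$. A \emph{path} is a tuple $\pi=(j_0,\dots,j_{\bar s})\in\{1,\dots,2n\}^{\bar s+1}$. For $0\le t\le\bar s$, let $v_t^\pi(y)$ be the component of $y$ orthogonal to $a_{j_0},\dots,a_{j_{t-1}}$. Define the linear maps
\[
P^\pi y=y-v^\pi_{\bar s}(y)\in A\Sigma_{\bar s},\qquad\mu^\pi(y)=\langle a_{j_{\bar s}},v_{\bar s}^\pi(y)\rangle .
\]
Set
\begin{align*}
M&=(2n)^{\bar s+1}N_0N^2,&Z&=(2n)^{\bar s+1}\big(4n^2(\bar s+1)+N_0N^4\big),\\
\Lambda'&=(N_0+2c_2M)\Lambda,&Q&=\lceil Z\Lambda'\rceil .
\end{align*}
These numbers are all $n^{O(s)}$. Choose $\eta>0$ with $(1+\eta)^{2nQ}\le2$ and $\eta QN^2N_0\le1$.

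Number the pairs $(l,l')\in\{1,\dots,N\}^2$ by $p=1,\dots,N^2$. For $1\le q\le Q$, consider the \emph{scores}
\begin{align}
&(1+\eta)^{qj}\langle a_j,v_t^\pi(y)\rangle&&(1\le j\le2n),\label{eq:score1}\\
&\ell_{\alpha l}(P^\pi y)+\ell_{\alpha l'}(y)+\eta qp\,\mu^\pi(y)&&(1\le p\le N^2).\label{eq:score2}
\end{align}
To each tuple $(q,\pi,\alpha,p)$ we attach a cone and a linear form. The cone $\cC$ consists of all $y$ for which $j_t$ maximizes \eqref{eq:score1} for every $0\le t\le\bar s$ and $p$ maximizes \eqref{eq:score2}. Its defining forms are the corresponding differences of scores. The linear form is
\[
\ell(y)=\ell_{\alpha l}(P^\pi y)-\ell_{\alpha l'}(y).
\]

Let $y\in\cC$. The weights in \eqref{eq:score1} lie in $[1,2]$, so Theorem~\ref{thm:omp} applies and gives
\begin{equation}\label{eq:res}
0\le\mu^\pi(y)\le\|v_{\bar s}^\pi(y)\|_2\le c_2\Delta(y).
\end{equation}
The numbers $\psi_\alpha(P^\pi y)-\ell_{\alpha l}(P^\pi y)$ and $\psi_\alpha(y)-\ell_{\alpha l'}(y)$ are nonnegative. Since $p$ maximizes \eqref{eq:score2}, their sum is at most $\eta QN^2\mu^\pi(y)$. Hence
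\begin{equation}\label{eq:form}
\big|\ell(y)-\big(\psi_\alpha(P^\pi y)-\psi_\alpha(y)\big)\big|\le\|v^\pi_{\bar s}(y)\|_2/N_0 .
\end{equation}
As $\psi_\alpha$ is $\Lambda$-Lipschitz, it follows that $|\ell|\le2\Lambda\|v_{\bar s}^\pi\|_2\le2c_2\Lambda\Delta$ on $\cC$.

Since the signed columns span $\R^m$, there is $\kappa>0$ with $\max_j\langle a_j,v\rangle\ge\kappa\|v\|_2$ for all $v$. Put
\[
\xi=\kappa\min\{1-(1+\eta)^{-1/2},\ \eta/4\}.
\]
Apply Lemma~\ref{lem:gate} with $\beta=2\Lambda/\xi$ and both of the above bounds on $|\ell|$. For large $\nu$, the gate $\Theta=\Theta_{q,\pi,\alpha,p}$ equals $\ell$ on $\cC$ and satisfies, for all $y\in\R^m$,
\begin{equation}\label{eq:gate}
|\Theta(y)|\le2c_2\Lambda\Delta(y),\qquad\Theta(y)=0\ \text{ if }\pen_\cC(y)\ge\xi\|v_{\bar s}^\pi(y)\|_2 .
\end{equation}
Define
\[
E_q=\sum_{\pi,\alpha,p}\Theta_{q,\pi,\alpha,p}\,w_\alpha,\qquad f=f_0+\frac1Q\sum_{q=1}^QE_q .
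\]
There are $QM$ gates, each of size $n^{O(1)}$. So $f$ is an unbiased network with two hidden layers and size $n^{O(s)}$.

\textbf{Step 3: Few indices $q$ are bad.}
Fix $y\in\R^m$ and $x\in\Sigma_s$, and note that $\Delta(y)\le\|y-Ax\|_2$. The map $f_0$ is $N_0\Lambda$-Lipschitz and $f_0(Ax)=x$. With \eqref{eq:gate}, this gives for every $q$
\begin{equation}\label{eq:crude}
\|f_0(y)+E_q(y)-x\|_2\le\Lambda'\|y-Ax\|_2 .
\end{equation}
Call $q$ \emph{bad} if one of the following occurs.
\begin{itemize}
\item For some $\pi$, $t$, and $j\ne j'$, the two scores \eqref{eq:score1} are positive and their ratio lies strictly between $(1+\eta)^{-1/2}$ and $(1+\eta)^{1/2}$.
\item For some $\pi$, $\alpha$, and $p\ne p'$, the two scores \eqref{eq:score2} differ in absolute value by less than $\eta\mu^\pi(y)/2$.
\end{itemize}
Increasing $q$ by one multiplies the ratio in the first case by $(1+\eta)^{j-j'}$. It shifts the difference in the second case by $\eta(p-p')\mu^\pi(y)$. Each comparison therefore makes at most one $q$ bad, and at most $Z$ indices are bad.

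\textbf{Step 4: The remaining indices give a stable estimate.}
Suppose that $q$ is not bad. Choose $\pi$ by successively maximizing \eqref{eq:score1} at $y$. For every $\alpha$, choose a maximizer $p_\alpha$ of \eqref{eq:score2}. Then $y$ lies in the cone of each tuple $(q,\pi,\alpha,p_\alpha)$. We show that all other gates in $E_q$ vanish at $y$.

First consider a gate whose path $\pi'=(j'_0,\dots,j'_{\bar s})$ first differs from $\pi$ at position $t$. Let $v=v_t^\pi(y)=v_t^{\pi'}(y)$, so that $\|v\|_2\ge\|v_{\bar s}^{\pi'}(y)\|_2$. The score of $j_t$ is at least $\kappa\|v\|_2$. Because $q$ is not bad, the score of $j_t'$ is at most $(1+\eta)^{-1/2}$ times that of $j_t$; this also holds when it is nonpositive. The penalty of the gate is thus at least $\xi\|v\|_2$, and the gate vanishes by \eqref{eq:gate}.

Next consider a gate with path $\pi$ and $p\ne p_\alpha$. Its penalty is at least $\eta\mu^\pi(y)/2$. By the choice of $j_{\bar s}$, we have $\mu^\pi(y)\ge\kappa\|v_{\bar s}^\pi(y)\|_2/2$. So this gate vanishes too.

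Summing \eqref{eq:form} over $\alpha$ now gives
\[
\|f_0(y)+E_q(y)-f_0(P^\pi y)\|_2\le\|v_{\bar s}^\pi(y)\|_2 .
\]
Write $P^\pi y=Ax'$ with $x'\in\Sigma_{\bar s}$. Then $f_0(P^\pi y)=x'$, and the RIP gives $\|x'-x\|_2\le2(\|v_{\bar s}^\pi(y)\|_2+\|y-Ax\|_2)$. By \eqref{eq:res},
\[
\|f_0(y)+E_q(y)-x\|_2\le(3c_2+2)\|y-Ax\|_2 .
\]
Finally, average over $q$, using \eqref{eq:crude} for the bad indices. Since $Z\Lambda'/Q\le1$, we obtain \eqref{eq:goal} with $C=3c_2+3$.
\end{proof}

\section{Discussion}\label{sec:disc}

Restricting a sparse decoder to two hidden layers costs nothing in accuracy and arbitrarily little in its Lipschitz constant. The cost is in size. For matrices in general position with $m\le n^{1-\epsilon}$, exact recovery needs $n^{\Omega(s)}$ weights, and any fixed number of additional layers changes this lower bound only by a constant factor in the exponent as $s$ grows.

Our upper bounds are attained by different networks. Corollary~\ref{cor:rip} has the optimal Lipschitz constant but no size bound. Theorem~\ref{thm:stable} has an exponent of the optimal order, but it assumes a stronger RIP and controls the recovery error rather than the global Lipschitz constant. We do not know whether one network can have both properties, or whether Theorem~\ref{thm:lower}(b) is sharp for $d\ge3$. The constructions also use very large weights, and they do not address whether training can find such networks.

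\end{document}
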